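# Hardness results for polynomial threshold networks on noiseless data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of fitting a sample of boolean vectors that is labeled, without noise, by a conjunction of two majority functions. The learner may use polynomial threshold units of degree $D$ in its first layer and any output function. For every fixed $D$, we show that it is NP-hard, under randomized reductions, to classify noticeably more than half of the examples correctly, even with $n^{\varepsilon}$ hidden units. Here $n$ is the input dimension and $\varepsilon>0$ depends on $D$. Under quasi-polynomial reductions, the problem remains hard for degree $(\log n)^a$, for a constant $a>0$. Only the exponent $a$ can be improved, since one unit of degree $O(\log n)$ fits every such sample and can be found in quasi-polynomial time. For integer inputs, the hardness for growing degree extends to superpolynomially many hidden units. We give corresponding results for the quadratic loss.

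## 1. Introduction

The known NP-hardness results for learning an intersection of two halfspaces from noiseless data restrict the learner to linear threshold units. A learner might escape them by using quadratic units, or units of still higher degree. In this paper, we show that this escape is closed until the degree reaches a power of $\log n$. This holds even if the inputs are boolean, the target has weights 0 and 1, and the learner needs only a small advantage over guessing.

Blum and Rivest [8] proved that it is NP-hard to fit a sample exactly with two hidden linear threshold units. Bartlett and Ben-David [5] showed that approximate fitting is also hard. On samples that a network with $k\ge3$ hidden units classifies perfectly, they rule out error below $c/k^2$. Their result holds for boolean inputs when the output unit is a conjunction, and for rational inputs when it is a threshold unit. For an arbitrary output unit their bound is $c/2^k$.

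Later work widened the gap and allowed the learner more units than the target. Alekhnovich et al. [1] showed that an intersection of two halfspaces is hard to learn by an intersection of any fixed number of halfspaces. Khot and Saket [15], using randomized reductions and real inputs, ruled out accuracy $1/2+\varepsilon$ for any function of a fixed number of halfspaces. Ghoshal and Saket [13] obtained the same conclusion for boolean inputs, with a two-term DNF as the target. As they observe, their result cannot extend to degree two, because one quadratic unit learns every two-term DNF.

For noisy data, hardness is known for higher degree. Bhattacharyya et al. [7] proved that a noisy halfspace is NP-hard to learn weakly with a polynomial threshold function of any fixed degree. They point out that no NP-hardness result of this kind was known for intersections of two halfspaces.

A separate line of work concerns exact representation by a single unit. Minsky and Papert [18] showed that a conjunction of two majorities needs unbounded degree. Degree $O(\log n)$ suffices, by Beigel et al. [6], and is necessary, by Sherstov [20]. Bun and Juvekar [9] recently proved an exponential lower bound on the dimension of any linear representation of intersections of two general halfspaces. Such bounds do not constrain networks, where two units already represent the target. Indeed, Alman et al. [2] and Lu [17] learn intersections of two halfspaces in subexponential time, and Lu's hypothesis is a function of linear and quadratic threshold units. Hardness results for unrestricted hypotheses, such as [10, 21], use cryptographic assumptions and do not exclude polynomial time for any one fixed number of halfspaces.

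Our results treat noiseless data, boolean inputs, a growing number of units and growing degree together. The reduction writes an example as the coefficient vector of two functions of an assignment to a constraint system. The two hidden units of the target evaluate these functions at a satisfying assignment. The magnitudes of the functions vary over a random partition of the assignments. When the system is far from satisfiable, we show that the dominant part of any low-degree polynomial in the example is unaffected by the label.

Several ingredients come from earlier work. Close pairs of oppositely labeled examples are used in [5, 13]. Decoding a linear functional into lists of values follows Arora et al. [4], and our treatment of rejected assignments is a form of the folding in [7, 15]. The random partition is built from the four-bit function of Ambainis [3], whose iterates have certificates much larger than their degree [19]. We use an unbalanced iteration and prove an anti-concentration bound for it. The passage to boolean inputs combines the symmetrization of [18] with a sensitivity bound of Kane [14].

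## 2. Preliminary definitions and notation

### 2.1. Networks and paired samples

Logarithms are to base 2. Let $\operatorname{sgn}(\alpha)$ be 1 for $\alpha\ge0$ and 0 for $\alpha<0$. A *unit of degree $D$* is a function $\operatorname{sgn}(p(x))$, where $p$ is a real polynomial of degree at most $D$. A *$(k,D)$-network* is a function $g(f_1(x),\dots,f_k(x))$, where the $f_i$ are units of degree $D$ and $g:\{0,1\}^k\to\mathbf R$ is arbitrary. This includes threshold networks of any depth in which only the first layer reads the input. The *accuracy* of a network on a sample is the proportion of examples on which it equals the label.

Our reductions are randomized. They always map yes-instances to yes-instances, and map no-instances to no-instances with probability at least $2/3$. We say *NP-hard* if such a reduction from SAT runs in polynomial time, and *quasi-NP-hard* if it runs in time $2^{(\log s)^{O(1)}}$ on inputs of length $s$.

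A unit $f$ *separates* a pair $(x^+,x^-)$ if $f(x^+)\ne f(x^-)$. A distribution on pairs of points of $\mathbf R^n$ is *$(D,\delta)$-inseparable* if every unit of degree $D$ separates a random pair with probability at most $\delta$.

**Lemma 1.** *Draw $\mathrm{poly}(n^D,1/\delta)$ independent pairs from a $(D,\delta)$-inseparable distribution, and label each $x^+$ by 1 and each $x^-$ by 0. With probability at least $9/10$, for every $k$, every $(k,D)$-network has accuracy at most $1/2+k\delta$ and average quadratic loss at least $1/4-k\delta$ on this sample.*

**Proof.** Units of degree $D$ have VC-dimension at most $(n+1)^D$. On $s$ pairs they therefore produce at most $(2s+1)^{(n+1)^D}$ patterns of separation. By uniform convergence [22], with probability at least $9/10$ no unit separates more than a proportion $2\delta$ of the sampled pairs. A $(k,D)$-network then takes equal values on the two points of all but a proportion $2k\delta$ of the pairs. On such a pair it is correct at most once, and its average quadratic loss is at least $1/4$. □

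### 2.2. Constraint systems

We start from the following PCP theorem, which is Corollary 1.6 of [12] with $\varepsilon=1/2$.

**Proposition 1** (Dinur et al. [11]). *A formula of length $s$ can be transformed in polynomial time into an integer $\nu=s^{\Theta(1)}$ and a list $\Phi$ of $\nu^{O(1)}$ constraints. Each constraint involves at most $q=O(\sqrt{\log\nu})$ variables over an alphabet $\Sigma$ of size $2^{O(\sqrt{\log\nu})}$. If the formula is satisfiable, so is $\Phi$. Otherwise no assignment satisfies more than a proportion $1/\nu$ of the constraints.*

In the second case we call $\Phi$ a *no-instance*. We assume throughout that $\nu$ exceeds a suitable absolute constant.

Let $\mathcal R$ be the algebra of real functions of an assignment. An *atom* of a constraint is the indicator function of one assignment to its variables. It is *rejecting* if that assignment violates the constraint. The atoms of each constraint sum to 1. Fix an integer $Z$ with $\nu\le Z\le\nu^{O(1)}$, such that $Z/4$ bounds both $|\Sigma|^q$ and the total number of atoms.

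A *term* is a formal product of atoms, and its *degree* is the number of factors. The empty product is 1. A term is *rejecting* if one of its factors is. There are at most $Z^b$ terms of degree at most $b$. Define
$$\mathcal B_b=\Big\{\sum_y c_y\,y:\ \deg y\le b,\ \sum_y|c_y|\le Z^b\Big\}\subseteq\mathcal R,$$
where $y$ ranges over terms. Define $\mathcal I_b$ in the same way using only rejecting terms. These sets are convex and increase with $b$, and
$$\mathcal B_a\mathcal B_b\subseteq\mathcal B_{a+b},\qquad \mathcal B_a\mathcal I_b\subseteq\mathcal I_{a+b},\qquad Z\mathcal B_b\subseteq\mathcal B_{b+1}.$$

For a linear functional $w$ on $\mathcal R$, write $\|w\|_b=\max_{\xi\in\mathcal B_b}|w(\xi)|$. For $g\in\mathcal R$, let $w_g$ be the functional $\xi\mapsto w(g\xi)$. Then
$$\|w_g\|_b\le\|w\|_{a+b}\qquad(g\in\mathcal B_a).\tag{1}$$

**Definition.** A linear functional $w$ is *$b$-admissible* if $|w(1)|\ge1$ and $|w(\xi)|\le1$ for all $\xi\in\mathcal I_b$.

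If $w$ is $(a+b)$-admissible, $g\in\mathcal B_a$ and $|w(g)|\ge1$, then $w_g$ is $b$-admissible.

## 3. Results

We state the results here and prove them in Section 4. They concern the following problem.

MAX $(k,D)$ CONSISTENCY.
*Input:* A sample $S$ of points in dimension $n$, with labels in $\{0,1\}$.
*Goal:* Find a $(k,D)$-network of maximum accuracy on $S$.

A *majority* on $\{0,1\}^n$ is specified by a set of coordinates. It equals 1 when more than half of these coordinates equal 1.

**Theorem 1.** *For samples $S$ with points in $\{0,1\}^n$, consider the problem of distinguishing the following cases.*

- *Yes: $S$ is consistent with a conjunction of two majorities on disjoint sets of coordinates.*
- *No: for every $k$, every $(k,D)$-network has accuracy at most $1/2+k\delta$ on $S$.*

(1) *There is an absolute constant $c$ such that, for every fixed $D\ge2$, this problem is NP-hard with $\delta=n^{-1/D^c}$.*

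(2) *For every $0<\varepsilon<1$ there is an $a>0$ such that this problem is quasi-NP-hard with $D=\lfloor(\log n)^a\rfloor$ and $\delta=2^{-(\log n)^{1-\varepsilon}}$.*

Thus, for $2\le k\le\delta^{-1/2}$, it is hard to attain accuracy $1/2+2\sqrt\delta$ in MAX $(k,D)$ CONSISTENCY even when the optimum is 1. A constant function attains $1/2$.

The degree in part (2) is optimal up to the value of $a$. By [6], a yes-instance is consistent with one unit of degree $O(\log n)$. Linear programming finds such a unit in time $n^{O(\log n)}\mathrm{poly}(|S|)$, as in [16]. Hence part (2) fails for $a>1$, unless NP has randomized quasi-polynomial time algorithms.

On boolean inputs, $n$ hidden units can pass the whole input to the output function, so $k$ must be less than $n$. Integer inputs permit much wider networks.

**Theorem 2.** *For samples $S$ with points in $\mathbf Z^n$, whose entries have $(\log n)^{O(1)}$ bits, consider the problem of distinguishing the following cases.*

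- *Yes: there are disjoint sets $I_1,I_2$ such that a point $x$ of $S$ has label 1 exactly when $\sum_{i\in I_1}x_i>0$ and $\sum_{i\in I_2}x_i>0$.*
- *No: for every $k$, every $(k,D)$-network has accuracy at most $1/2+k\delta$ on $S$, where $\delta=n^{-D}$.*

*There is an $a>0$ such that this problem is quasi-NP-hard for $D=\lfloor(\log n)^a\rfloor$. For every fixed $D\ge2$ it is NP-hard.*

Finally, let $\sigma:\mathbf R\to[0,1]$ have limits 0 at $-\infty$ and 1 at $+\infty$. For a sigmoid output unit, the gap in quadratic loss obtained in [5] is $c/k^2$. We obtain a gap approaching $1/4$, which is the loss of the constant prediction $1/2$.

**Theorem 3.** *Theorems 1 and 2 remain true, with the same $D$ and $\delta$, for the following pair of cases.*

- *Yes: networks with two hidden linear threshold units and output activation $\sigma$ attain arbitrarily small average quadratic loss on $S$.*
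- *No: for every $k$, every $(k,D)$-network has average quadratic loss at least $1/4-k\delta$ on $S$.*

## 4. Reductions

### 4.1. Splitting an admissible functional

Evaluation at a satisfying assignment is admissible, and it is concentrated on one cell of any partition of the assignments. We construct a random partition over which, in a no-instance, any given admissible functional occupies many cells. The failure probability will be much smaller than the reciprocal of the number of terms needed to describe the cells. Throughout this subsection, the lemmas assume that $\Phi$ is a no-instance. Put $\lambda=\lceil\log\nu\rceil$.

**Lemma 2.** *Let $w$ be 1-admissible. With probability at least $1-\nu^{-1/2}$, a uniformly random constraint has at least $\lambda$ atoms $e$ with $\|w_e\|_2\ge1$.*

**Proof.** Call an atom $e$ heavy if $|w(e)|\ge4/Z$. Every constraint has a heavy atom, since it has at most $Z/4$ atoms and they sum to 1. A rejecting atom has $|w(e)|\le1/Z$, so it is not heavy.

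For each variable, list the values given to it by heavy atoms. Choose a value from each list, independently and uniformly. A constraint whose variables all have lists shorter than $\lambda$ is satisfied with probability at least $\lambda^{-q}$. Such constraints therefore form a proportion at most $\lambda^q/\nu\le\nu^{-1/2}$.

Any other constraint $t$ has a variable with at least $\lambda$ listed values. For each value, take a heavy atom $e'$ that gives it to this variable. Some atom $e$ of $t$ satisfies $|w(ee')|\ge16/Z^2$, and hence $\|w_e\|_2\ge1$. Since $ee'\neq0$, the atom $e$ gives the variable the same value. Different values thus yield different atoms. □

We next define distributions $\mathcal F_h$ on $\{-1,1\}$-valued functions. For $h=0,1$, choose a uniformly random constraint and take the sum of its atoms with independent uniform signs. For $h\ge2$, draw $u,u'$ from $\mathcal F_{h-2}$ and $g_+,g_-$ from $\mathcal F_{h-1}$, all independently, and set
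$$u_\pm=\frac{u\pm u'}2,\qquad f=g_+u_++g_-u_-.$$
At each assignment one of $u_+,u_-$ vanishes and the other is $\pm1$. Hence $f$ takes values $\pm1$, and
$$u_+^2+u_-^2=1,\qquad fu_\pm^2=g_\pm u_\pm.\tag{2}$$

Define
$$d_0=d_1=1,\qquad d_h=d_{h-1}+d_{h-2},$$
$$T_0=T_1=3,\qquad T_h=T_{h-1}+T_{h-2}+2d_{h-2}+1,$$
and $\delta_h=\frac12\nu^{-2^h/8}$. By induction, every function drawn from $\mathcal F_h$ lies in $\frac12\mathcal B_{d_h}$. The golden ratio is less than $1.7$, so $d_h\le T_h=O(1.7^h)$. The reduction rests on the fact that the exponent in $\delta_h$ grows faster than this.

Call a random functional $X$ *$\delta$-spread in $\|\cdot\|_b$* if there is a function $Y$ of the random choices generating $X$ such that
$$\mathbf E\sqrt{m(Y)}\le\delta,\qquad\text{where }\ m(Y)=\sup_\varphi\Pr\big[\,\|X-\varphi\|_b<1\ \big|\ Y\,\big].$$
Two consequences will be used. First, $\Pr[\|X-\varphi\|_b<1]\le\delta$ for every fixed $\varphi$. Second, if $(X',Y')$ is an independent copy of $(X,Y)$, then for either sign
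$$\Pr\big[\|X\pm X'\|_b<1\big]\le\mathbf E\min\{m(Y),m(Y')\}\le\mathbf E\sqrt{m(Y)m(Y')}\le\delta^2.\tag{3}$$

**Lemma 3.** *If $w$ is $T_h$-admissible and $f$ is drawn from $\mathcal F_h$, then $w_f$ is $\delta_h$-spread in $\|\cdot\|_{T_h}$.*

**Proof.** For $h\le1$, let $Y$ be the chosen constraint. Suppose that it has $\lambda$ atoms as in Lemma 2. If two choices $f,f'$ give different signs to one such atom $e$, then (1) gives $\|w_f-w_{f'}\|_3\ge2\|w_e\|_2\ge2$. Membership in an open ball of radius 1 thus determines $\lambda$ signs, and $m(Y)\le1/\nu$. Including the exceptional constraints, we get $\mathbf E\sqrt{m(Y)}\le2\nu^{-1/2}\le\delta_h$.

Let $h\ge2$. Call the sign $\pm$ *active* if $\|w_u\pm w_{u'}\|_{T_{h-2}}\ge1$. By induction and (3), each sign is inactive with probability at most $\delta_{h-2}^2$. At least one sign is always active: by (2), $|w(2u_\pm^2)|\ge1$ for some sign, and $u_\pm\in\mathcal B_{T_{h-2}}$.

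Fix $u,u'$. For each active sign, choose $\xi_\pm\in\mathcal B_{T_{h-2}+1}$ with $|w(u_\pm\xi_\pm)|\ge1$. The functional $w^\pm=w_{u_\pm\xi_\pm}$ is $T_{h-1}$-admissible. By induction, $(w^\pm)_{g_\pm}$ is $\delta_{h-1}$-spread, with some auxiliary variable $Y_\pm$. By (1), (2) and the definition of $T_h$, the inequality $\|w_f-\varphi\|_{T_h}<1$ implies
$$\big\|(w^\pm)_{g_\pm}-\varphi_{u_\pm^2\xi_\pm}\big\|_{T_{h-1}}<1$$
for each active sign.

Let $Y$ consist of $u,u'$ and the variables $Y_\pm$ of the active signs. Given $u,u'$, the choices generating $g_+$ and $g_-$ are independent. So the conditional expectation of $\sqrt{m(Y)}$ is at most $\delta_{h-1}^2$ if both signs are active, and at most $\delta_{h-1}$ otherwise. Therefore
$$\mathbf E\sqrt{m(Y)}\le\delta_{h-1}^2+2\delta_{h-2}^2\delta_{h-1}=\delta_h.\qquad\square$$

Fix integers $\ell\ge h\ge1$, and put $T=T_h$ and $G=\ell(2T+1)+2$. A *probe* is the following random partition. Draw $f_1,\dots,f_\ell$ independently from $\mathcal F_h$. For each $s\in\{-1,1\}^\ell$, draw an independent uniform constraint $t_s$. The *cells* of the probe are the functions
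$$C_s\,e,\qquad\text{where }\ C_s=\prod_i\frac{1+s_if_i}2\ \text{ and $e$ is an atom of }t_s.$$
They are indexed by the pairs $(s,e)$, and some may vanish. There are at most $Z^G$ cells. They take values in $\{0,1\}$, sum to 1, and belong to $\mathcal B_G$.

**Lemma 4.** *Let $w$ be $G$-admissible. With probability at least $1-2^{\ell+2}\delta_h$, a probe has at least $2^{\ell-1}\lambda$ cells $C$ with $\|w_C\|_G\ge1$.*

**Proof.** Define $C_s$ in the same way for sign strings $s$ of each length $i\le\ell$. We look for $\xi_s\in\mathcal B_{i(T+1)}$, depending only on $f_1,\dots,f_i$, with $|w(C_s\xi_s)|\ge1$. For the empty string take $\xi_s=1$.

Given $\xi_s$ with $i<\ell$, the functional $w'=w_{C_s\xi_s}$ is $T$-admissible. By Lemma 3, for each sign we have $\|w'\pm w'_{f_{i+1}}\|_T\ge1$, except with probability $\delta_h$. In that event some $\xi\in\mathcal B_{T+1}$ has $|w'(\xi(1\pm f_{i+1})/2)|\ge1$, and $\xi_s\xi$ serves for the extended string. So all the $\xi_s$ exist, except with probability $2^{\ell+1}\delta_h$.

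For $s$ of length $\ell$, apply Lemma 2 to $w_{C_s\xi_s}$ and $t_s$. By (1), a success gives $\lambda$ cells $C=C_se$ with $\|w_C\|_G\ge1$. These $2^\ell$ trials are independent, so more than half fail with probability at most $2^{2^\ell}\nu^{-2^\ell/4}\le\delta_h$. □

### 4.2. Learning with integer inputs

The main step is the following proposition. Its implied constants are absolute.

**Proposition 2.** *Given $\Phi$ and $D\ge2$, one can sample in time $\nu^{D^{O(1)}}$ a pair $(x^+,x^-)$ in $\mathbf Z^N$ with the following properties. The dimension satisfies $\nu^D\le N\le\nu^{D^{O(1)}}$, and all entries have absolute value at most $\nu^{D^{O(1)}}$.*

(1) *If $\Phi$ is satisfiable, there are disjoint sets $I_1,I_2$ such that, for every possible pair, both sums $\sum_{i\in I_\tau}x_i^+$ are positive and at least one of the sums $\sum_{i\in I_\tau}x_i^-$ is negative.*

(2) *If $\Phi$ is a no-instance, the distribution is $(D,N^{-D})$-inseparable.*

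*Parameters.* Let $h=\lceil c_1\log D\rceil$ for a large absolute constant $c_1$, and let $\ell=h+3D^2$. With $G$ as above, put
$$A=3D^6G,\quad F=A+1,\quad B=F+4DG,\quad Q=Z^{3BD},\quad \Theta=Q^{9D^2}.$$
We have $B=O(D^6(h+D^2)1.7^h)$. A large enough $c_1$ therefore makes $2^h/(BD)$ exceed any prescribed constant, for all $D\ge2$. Since $Z\le\nu^{O(1)}$, we can fix $c_1$ so that
$$2^{\ell+3}\delta_h\le Q^{-2}.\tag{4}$$
With this choice, $B\le D^{O(1)}$.

*Coordinates.* Fix a symbol $a_0\in\Sigma$. The products of indicators $[z_v=a_v]$, over sets of distinct variables $v$ and with all $a_v\ne a_0$, form a basis of $\mathcal R$. It is a tensor product of integral bases, so integer-valued functions have integer coefficients in it. The coefficients of an atom have absolute sum at most $|\Sigma|^q\le Z$. This sum is submultiplicative, because a product of basis functions is a basis function or zero.

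It follows that at most $Z^{2B}$ basis functions occur in terms of degree at most $B$. It also follows that members of $\mathcal B_B$ have coefficients of absolute value at most $Z^{2B}$. For $g\in\mathcal R$, let $\psi(g)$ list its coefficients on these basis functions, padded with zeros to length $Z^{2B}$. Put $N=2Z^{2B}$, and write
$$g^{(1)}=(\psi(g),0),\qquad g^{(2)}=(0,\psi(g)).$$
We call the superscript the *side*.

*Colors.* A *color* is a rational number in $[0,1]$ with denominator at most $D$. There are at most $D^2$ colors, and any two differ by at least $D^{-2}$. For a color $\rho=i_0/(i_0+j_0)$ in lowest terms, define
$$\alpha_1(\rho)=\lfloor A(1-\rho)^2\rfloor,\quad\alpha_2(\rho)=\lfloor A\rho^2\rfloor,\quad\chi_1(\rho)=(-1)^{j_0},\quad\chi_2(\rho)=(-1)^{i_0}.$$
At least one of $\chi_1(\rho),\chi_2(\rho)$ is $-1$.

Let $i,j\ge0$ with $1\le i+j\le D$, and let $\rho^*=i/(i+j)$. Then $(i,j)$ is a multiple of the pair $(i_0,j_0)$ for $\rho^*$, so
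$$\chi_1(\rho^*)^i\chi_2(\rho^*)^j=1.\tag{5}$$
Also, for every $\rho$,
$$i(1-\rho)^2+j\rho^2=i(1-\rho^*)^2+j(\rho^*)^2+(i+j)(\rho-\rho^*)^2.\tag{6}$$

*The pair.* Draw $2D$ independent probes. An *outcome* $\omega$ is a choice of one cell index from each probe. Let $E_\omega\in\mathcal B_{2DG}$ be the product of these cells. Give every outcome an independent uniform color $\kappa(\omega)$.

We form the examples from *generators*. A generator $\gamma$ has a vector $v_\gamma$, a weight $\operatorname{wt}(\gamma)$ and a sign $\chi(\gamma)$. For each side $\tau\in\{1,2\}$ there are three kinds.

| Kind | Index | Vector | Weight | Sign |
|---|---|---|---|---|
| signal | outcome $\omega$, term $y$ with $\deg y\le F+2DG$ | $(E_\omega y)^{(\tau)}$ | $\alpha_\tau(\kappa(\omega))+\deg y$ | $\chi_\tau(\kappa(\omega))$ |
| floor | term $y$ with $\deg y\le B$ | $y^{(\tau)}$ | $F$ | $1$ |
| rejecting | rejecting term $y$ with $\deg y\le B$ | $y^{(\tau)}$ | $-DF$ | $1$ |

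There are at most $6Z^B$ generators, and all the functions in the table belong to $\mathcal B_B$. Draw independent uniform integers $r_\gamma\in\{1,\dots,Q^2\}$, and set
$$x^+=\sum_\gamma r_\gamma\Theta^{2B-\operatorname{wt}(\gamma)}v_\gamma,\qquad x^-=\sum_\gamma\chi(\gamma)\,r_\gamma\Theta^{2B-\operatorname{wt}(\gamma)}v_\gamma.$$
A smaller weight thus means a larger contribution. All weights are at most $2B$, so $x^\pm$ are integer vectors. The bounds on dimension, entries and time follow from $D\le B\le D^{O(1)}$ and $4^h\le D^{O(1)}$.

**Lemma 5.** *Part (1) of Proposition 2 holds.*

**Proof.** Let $z$ satisfy $\Phi$. Let $I_\tau$ consist of the coordinates on side $\tau$ whose basis functions equal 1 at $z$. For $g\in\mathcal B_B$, the sum of $g^{(\tau)}$ over $I_\tau$ is $g(z)$.

Rejecting generators contribute zero to these sums. Exactly one outcome $\omega$ has $E_\omega(z)=1$. The nonzero signal contributions on side $\tau$ are all positive in $x^+$, and all have sign $\chi_\tau(\kappa(\omega))$ in $x^-$. The one with $y=1$ has absolute value at least $\Theta^{2B-A}$. The floor contributions total at most $Z^BQ^2\Theta^{2B-A-1}$, which is smaller. Since one of $\chi_1(\kappa(\omega)),\chi_2(\kappa(\omega))$ is negative, the lemma follows. □

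Now suppose that $\Phi$ is a no-instance, and fix a polynomial $p$ of degree at most $D$. Write $p(x)=\sum_{d\le D}P_d(x,\dots,x)$, where $P_d$ is a symmetric $d$-linear form.

A *monomial* $\mu$ is a multiset $\{\gamma_1,\dots,\gamma_d\}$ of at most $D$ generators. There are at most $Q$ monomials. Let $P(\mu)=P_d(v_{\gamma_1},\dots,v_{\gamma_d})$. Let $\operatorname{wt}(\mu)$ be the sum of the weights and $\chi(\mu)$ the product of the signs. Then
$$p(x^+)=\sum_\mu c_\mu r^\mu,\qquad p(x^-)=\sum_\mu\chi(\mu)c_\mu r^\mu,\qquad c_\mu=b_\mu\Theta^{2B|\mu|-\operatorname{wt}(\mu)}P(\mu),\tag{7}$$
where $b_\mu$ is a multinomial coefficient and $1\le b_\mu\le D!\le Q$. Call $\mu$ *odd* if $\chi(\mu)=-1$. The next lemma shows that odd monomials are never dominant.

**Lemma 6.** *With probability at least $1-1/Q$ over the probes and colors, the following holds. For every odd $\mu$ with $P(\mu)\ne0$, there is a monomial $\mu'$ with*
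$$|\mu'|=|\mu|,\qquad\operatorname{wt}(\mu')\le\operatorname{wt}(\mu)-1,\qquad|P(\mu')|\ge|P(\mu)|/Q.$$

**Proof.** *Fixing the probes.* For each probe $i$, consider the functionals
$$w(\xi)=P_d\big((g_1\xi)^{(\tau_1)},g_2^{(\tau_2)},\dots,g_d^{(\tau_d)}\big),\qquad1\le d\le D.\tag{8}$$
Here each $g_l$ is a term of degree at most $B$, possibly multiplied by one cell from each probe other than $i$. These functionals do not depend on probe $i$. Over all $i$, there are at most $2D^2Z^{2BD}\le Q$ of them.

By Lemma 4 and (4), the following holds except with probability $1/(2Q)$.

> (∗) If $w$ has the form (8), $w(1)\ne0$, and $|w(\xi)|\le|w(1)|$ for all $\xi\in\mathcal I_G$, then probe $i$ has at least $2^{\ell-1}\lambda$ cells $C$ with $\|w_C\|_G\ge|w(1)|$.

Fix probes satisfying (∗). We do not look at the colors until the last step.

Let $\mu$ have $P(\mu)\ne0$ and contain $J\ge1$ signal generators. Every odd monomial contains at least one. Let their sides, outcomes and terms be $\tau_l,\omega_l,y_l$, for $1\le l\le J$. In $P_{|\mu|}$, fix the arguments that come from the other generators of $\mu$, and put $g_1^{(\tau_1)},\dots,g_J^{(\tau_J)}$ in the remaining places. Dividing by $P(\mu)$ gives a multilinear form $L(g_1,\dots,g_J)$ with
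$$L(E_{\omega_1}y_1,\dots,E_{\omega_J}y_J)=1.$$

*Two easy cases.* Suppose that $\deg y_l>F$ for some $l$. Expand $E_{\omega_l}y_l\in\mathcal B_B$ into terms. Replacing it by one of these terms leaves $|L|\ge Z^{-B}$. The corresponding floor generator has smaller weight than the signal generator it replaces, and this gives $\mu'$.

Suppose next that $|L(y'_1,\dots,y'_J)|\ge1/Q$ for some terms of degree at most $B$, one of which is rejecting. Replace the signal generators by the corresponding rejecting generator and $J-1$ floor generators. Their total weight is negative, while signal weights are nonnegative. Again we have $\mu'$.

We may therefore assume that neither case occurs. Then all $\deg y_l\le F$, and expansion into terms shows that
$$|L(g_1,\dots,g_J)|\le Z^{BD}/Q=Z^{-2BD}\tag{9}$$
whenever all $g_l\in\mathcal B_B$ and some $g_l\in\mathcal I_B$.

*Changing one probe.* A *state* is a list $(\eta_l,t_l)_{l\le J}$ of outcomes $\eta_l$ and terms $t_l$. Its *value* is $|L(E_{\eta_1}t_1,\dots,E_{\eta_J}t_J)|$. The initial state $(\omega_l,y_l)_l$ has value 1.

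A *move at probe $i$* passes to a new state subject to three conditions. The outcomes change only in their $i$th entries. The degree of each term increases by at most $2G$. The value decreases by a factor of at most $Z^{2DG}$.

**Claim.** *Consider a state reached from the initial state by fewer than $D$ moves, a probe $i$, and a position $j\le J$. There are at least $2^{\ell-1}\lambda$ cells of probe $i$, each of which can be made the $i$th entry of $\eta_j$ by a move at probe $i$.*

**Proof** (of the claim). Write $E_{\eta_l}=E'_lC_l$, where $C_l\in\mathcal B_G$ is the cell from probe $i$. Expand every $C_l$ into terms. This gives terms $t'_l$, with $\deg t'_l\le\deg t_l+G$, such that $|L(E'_1t'_1,\dots,E'_Jt'_J)|$ is at least $Z^{-DG}$ times the current value. Define
$$w(\xi)=L(E'_1t'_1,\dots,E'_jt'_j\xi,\dots,E'_Jt'_J).$$
By the symmetry of $P_{|\mu|}$, this is a scalar multiple of a functional of the form (8). It has $|w(1)|\ge Z^{-2D^2G}$.

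We have $\deg t'_l\le F+(2D-1)G$ and $E'_l\in\mathcal B_{2DG}$. So for $\xi\in\mathcal I_G$, all the arguments of $L$ lie in $\mathcal B_B$, and the $j$th lies in $\mathcal I_B$. By (9), $|w(\xi)|\le Z^{-2BD}\le|w(1)|$.

Thus (∗) supplies $2^{\ell-1}\lambda$ cells $C$, each with some $\xi\in\mathcal B_G$ satisfying $|w(C\xi)|\ge|w(1)|$. Expand $\xi$ into terms, and multiply each of the other $J-1$ arguments by the sum of all cells of probe $i$, which is 1. One of the resulting states has value at least $Z^{-DG}|w(1)|$. Passing to it is the required move. □

*Many disjoint states.* Put two positions $l,l'$ in the same *class* if $\omega_l=\omega_{l'}$. Some set of at most $J-1$ probes distinguishes the outcomes of all the classes: add probes one at a time, each splitting a group of classes not yet distinguished. We make no moves at these probes. Choose $J$ other probes $i_1,\dots,i_J$.

Put $K=2^hD^{2D}\lambda$. The choice of $\ell$ gives $DK\le2^{\ell-1}\lambda$. We construct $K$ final states in succession. Each time, start from the initial state and, for $j=1,\dots,J$, apply the claim to probe $i_j$ and position $j$. Choose a cell that is not the $i_j$th entry of any outcome in an earlier final state. Fewer than $DK$ cells are excluded, so this is possible, and later moves preserve the chosen entry.

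Different final states then have no outcome in common. Within a final state, positions from different classes have different outcomes. Each final state has value at least $Z^{-2D^2G}\ge1/Q$. Its terms have degree at most $F+2DG$, so it specifies $J$ signal generators. The sum of the degrees of its terms exceeds the initial sum by at most $2D^2G$.

*Revealing the colors.* If a class has $i$ positions on side 1 and $j$ on side 2, its *preferred color* is $i/(i+j)$. Call a final state *successful* if the outcome in every position has the preferred color of that position's class. These requirements are consistent, so each final state is successful with probability at least $D^{-2D}$. The events are independent for different final states. All $K$ fail with probability at most $\exp(-2^h\lambda)\le\delta_h$. By (4), except with probability $1/(2Q)$, every $\mu$ outside the two easy cases has a successful state.

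Suppose that such a $\mu$ is odd. By (5), the original outcome of some class does not have its preferred color. Let $\mu'$ result from replacing the signal generators of $\mu$ by those of a successful state. By (6), allowing $D$ for the rounding in $\alpha_1$ and $\alpha_2$,
$$\operatorname{wt}(\mu)-\operatorname{wt}(\mu')\ge AD^{-4}-D-2D^2G=D^2G-D\ge1.$$
Also $|P(\mu')|\ge|P(\mu)|/Q$. This proves Lemma 6. □

It remains to show that the dominant monomials rarely cancel.

**Lemma 7.** *Fix the probes and colors, and let $c_{\max}=\max_\mu|c_\mu|$. With probability at least $1-1/Q$ over the $r_\gamma$, we have $|p(x^+)|\ge Q^{-6D^2}c_{\max}$.*

**Proof.** Let $\Lambda=2Q^{2D+1}$, and choose $\mu$ to maximize $|c_\mu|\Lambda^{|\mu|}$. Then $|c_\mu|\ge\Lambda^{-D}c_{\max}$, and every monomial of higher degree has a coefficient of absolute value at most $|c_\mu|/\Lambda$. Substitute the values of all variables not occurring in $\mu$. The coefficient of $r^\mu$ changes by at most $Q\cdot Q^{2D}|c_\mu|/\Lambda=|c_\mu|/2$.

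Suppose that a univariate polynomial of degree at most $D$ has absolute value less than $\beta$ at $D+1$ integers in $[1,Q^2]$. By Lagrange interpolation, all its coefficients have absolute value less than $(D+1)(2Q^2)^D\beta\le Q^{2D+1}\beta$.

Now substitute the at most $D$ variables of $\mu$ one at a time, following the coefficient of the remaining part of $r^\mu$. At each step, at most $D$ of the $Q^2$ possible values reduce this coefficient by a factor greater than $Q^{2D+1}$. So, except with probability $D^2/Q^2\le1/Q$,
$$|p(x^+)|\ge\tfrac12\Lambda^{-D}Q^{-D(2D+1)}c_{\max}\ge Q^{-6D^2}c_{\max}.\qquad\square$$

**Proof of Proposition 2.** Only part (2) remains. Suppose that the conclusions of Lemmas 6 and 7 hold. If $c_{\max}=0$, then $p(x^+)=p(x^-)=0$. Otherwise, Lemma 6 and (7) give $|c_\mu|\le Q^2c_{\max}/\Theta$ for every odd $\mu$. Hence
$$|p(x^+)-p(x^-)|\le2Q^{2D+3}c_{\max}/\Theta<Q^{-6D^2}c_{\max}\le|p(x^+)|.$$
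In both cases the pair is not separated. The separation probability is therefore at most $2/Q\le N^{-D}$. □

**Proof of Theorem 2.** Apply Lemma 1 to Proposition 2, with $n=N$. The total time is $\nu^{D^{O(1)}}$, which is polynomial for fixed $D$. Entries have $D^{O(1)}\log\nu\le(\log n)^{O(1)}$ bits.

For growing degree, use Proposition 2 with $D=\lceil\log\nu\rceil$. The time is then quasi-polynomial and $\log n\le D^{O(1)}$, so $D\ge(\log n)^a$ for an absolute $a>0$. The no-case for this $D$ implies the no-case for every smaller degree. □

### 4.3. Learning with boolean inputs

We write each integer coordinate in unary and shuffle its bits. We then show that a unit reading these bits behaves like a random unit of the same degree reading the integers. The argument needs the following bound.

**Theorem 4** (Kane [14]). *For $D\ge2$, a unit of degree $D$ on $\{-1,1\}^t$ has average sensitivity at most $\sqrt t\,(\log t)^{O(D\log D)}2^{O(D^2\log D)}$. Here the average sensitivity is $t$ times the proportion of edges of the cube that the unit separates.*

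We use bits $\pm1$, since the affine change to $\{0,1\}$ preserves degree. Let $m\le\nu^{D^{O(1)}}$ be an integer bounding the entries in Proposition 2. Take $N$ blocks of $M=4\nu^{D^{c_2}}$ bits each, where $c_2\ge3$ is a large absolute integer. In particular, $M\ge4m$.

A random *template* $\Gamma$ is chosen independently in each block, as follows. Declare a uniformly random set of $2m$ positions free, and fill the other positions with a uniformly random string of sum zero. Given $\Gamma$ and an integer vector $x\in[-m,m]^N$, an *encoding* of $x$ fills the free positions of each block $i$ with an independent uniform string of sum $2x_i$. Block $i$ then has sum exactly $2x_i$.

**Lemma 8.** *Let $P$ be a polynomial of degree at most $D$ in the $NM$ bits. There are polynomials $p_\Gamma$ of degree at most $D$ in $N$ variables such that, for every integer vector $x\in[-m,m]^N$,*
$$\Pr\big[\operatorname{sgn}P(b)\ne\operatorname{sgn}p_\Gamma(x)\big]\le\frac1{3\nu}.$$
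*The probability is over the template $\Gamma$ and the encoding $b$ of $x$.*

**Proof.** The mean of a product of $j$ distinct bits, over strings of a fixed length with a given sum, is a polynomial of degree at most $j$ in that sum [18]. The blocks are independent, so $p_\Gamma(x)=\mathbf E[P(b)\mid\Gamma]$ is a polynomial of degree at most $D$ in $x$.

Fix $\Gamma$ and $x$. Polynomials of degree at most $D$ give a space of functions on the encodings, of dimension at most $\Delta=(2mN+1)^D$. Permutations of the free positions within blocks preserve this space and act transitively on the encodings. So the sum of the squares of an orthonormal basis is constant, and equals the dimension. By the Cauchy–Schwarz inequality, every $g$ in the space satisfies
$$\max g^2\le\Delta\,\mathbf Eg^2\le\Delta\max|g|\cdot\mathbf E|g|.$$
If $g$ is nonzero and has mean zero, it therefore takes each strict sign with probability at least $1/(2\Delta)$.

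Applying this to $g=P-p_\Gamma(x)$ shows that $\operatorname{sgn}P$ equals $\operatorname{sgn}p_\Gamma(x)$ on a proportion at least $1/(2\Delta)$ of the encodings. This is also true if $g=0$. Let $b'$ be a second, independent encoding of $x$ with the same template. Averaging over templates gives
$$\Pr[\operatorname{sgn}P(b)\ne\operatorname{sgn}p_\Gamma(x)]\le2\Delta\Pr[\operatorname{sgn}P(b)\ne\operatorname{sgn}P(b')].\tag{10}$$

Consider all strings with block sums $2x_1,\dots,2x_N$. A *swap in block $i$* is a pair of such strings that differ by exchanging a $+1$ and a $-1$ in that block. The group of all permutations within blocks acts transitively on the swaps in block $i$.

Each block has at least $M/2-m\ge M/4$ bits of either sign. Fix a string and $M/4$ disjoint pairs of opposite bits in block $i$. Exchanging subsets of these pairs gives a cube of dimension $M/4$ whose edges are swaps. On this cube, and on each of its images under the group, $P$ has degree at most $D$. Since $\log M\ge D^3\log\nu$, Theorem 4 shows that $\operatorname{sgn}P$ separates a proportion at most $M^{-1/3}$ of the edges. Averaging over the group gives the same bound for a uniformly random swap in block $i$.

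The joint distribution of $(b,b')$ is invariant under the group. Condition on its orbit, and choose a representative pair. Its two strings are joined by a path of at most $mN$ swaps. A uniform group element maps each step of this path to a uniform swap in its block. Hence the right side of (10) is at most $2\Delta mNM^{-1/3}$. This is at most $1/(3\nu)$ when $c_2$ is large enough. □

**Proof of Theorem 1.** Draw $(x^+,x^-)$ as in Proposition 2 and draw an independent template. Encode both points with this template, obtaining $(b^+,b^-)$. Add constant coordinates to make the dimension exactly $n=\nu^{D^c}$, for a large absolute integer $c$.

If $\Phi$ is satisfiable, the bits in the blocks indexed by $I_\tau$ sum to $2\sum_{i\in I_\tau}x_i^\pm$. So the conjunction of the two corresponding majorities accepts every $b^+$ and rejects every $b^-$.

Let $\Phi$ be a no-instance, and let $P$ have degree at most $D$. Apply Lemma 8 to each point, and Proposition 2 to each $p_\Gamma$. The unit $\operatorname{sgn}P$ separates $(b^+,b^-)$ with probability at most
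$$N^{-D}+\frac2{3\nu}\le\frac1\nu=n^{-1/D^c}.$$
Lemma 1 now produces the required sample in time $\nu^{D^{O(1)}}$. This proves part (1).

For part (2), take $D=\lceil(\log\nu)^{\varepsilon/c}\rceil$. The time is quasi-polynomial, and $\log n=O((\log\nu)^{1+\varepsilon})$. For large $\nu$ it follows that $\log\nu\ge(\log n)^{1-\varepsilon}$ and $D\ge(\log n)^a$, with $a=\varepsilon(1-\varepsilon)/c$. □

### 4.4. Learning with a real output unit

**Proof of Theorem 3.** Use the same samples. In a yes-instance, the labels are $f_1\wedge f_2$ for two linear threshold units $f_1,f_2$. The loss of $\sigma(t(f_1+f_2-3/2))$ tends to zero as $t\to\infty$. In a no-instance, the lower bound is the second conclusion of Lemma 1. □

## 5. Extensions and future work

Theorem 1 and the upper bound of [6] place the degree needed for learning two majorities in quasi-polynomial time, with few hidden units, between $(\log n)^a$ and $O(\log n)$. The lower bound assumes that NP has no randomized quasi-polynomial time algorithms. Our exponent $a$ is small. It is natural to ask whether hardness persists up to degree $(\log n)^{1-\varepsilon}$, close to Sherstov's bound [20] for exact representation.

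For boolean inputs, the exponent in our bound on the number of hidden units decreases with $D$. The loss comes from the unary encoding, and we do not know whether $n^{1-\varepsilon}$ units can be excluded. Our reductions are also randomized, whereas those of [5, 13] are deterministic.

Finally, the proofs use the fact that the output depends on the input only through the signs of a fixed list of polynomials. They do not apply to networks that pass unrestricted real values between layers, and they leave open the complexity of learning two halfspaces with arbitrary hypotheses.

## References

[1] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, T. Pitassi, The complexity of properly learning simple concept classes, J. Comput. System Sci. 74 (2008) 16–34.

[2] J. Alman, S. Patel, R.A. Servedio, Learning functions of halfspaces, arXiv:2603.08700, 2026.

[3] A. Ambainis, Polynomial degree vs. quantum query complexity, J. Comput. System Sci. 72 (2006) 220–238.

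[4] S. Arora, L. Babai, J. Stern, Z. Sweedyk, The hardness of approximate optima in lattices, codes, and systems of linear equations, J. Comput. System Sci. 54 (1997) 317–331.

[5] P.L. Bartlett, S. Ben-David, Hardness results for neural network approximation problems, Theoret. Comput. Sci. 284 (2002) 53–66.

[6] R. Beigel, N. Reingold, D. Spielman, PP is closed under intersection, J. Comput. System Sci. 50 (1995) 191–202.

[7] A. Bhattacharyya, S. Ghoshal, R. Saket, Hardness of learning noisy halfspaces using polynomial thresholds, Proc. COLT, 2018; arXiv:1707.01795.

[8] A.L. Blum, R.L. Rivest, Training a 3-node neural network is NP-complete, Neural Networks 5 (1992) 117–127.

[9] M. Bun, M. Juvekar, UPP$^{\mathrm{cc}}$ is not closed under intersection, arXiv:2610.37634, 2026.

[10] A. Daniely, G. Vardi, From local pseudorandom generators to hardness of learning, Proc. COLT, 2021; arXiv:2101.08303.

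[11] I. Dinur, E. Fischer, G. Kindler, R. Raz, S. Safra, PCP characterizations of NP: toward a polynomially-small error-probability, Comput. Complexity 20 (2011) 413–504.

[12] I. Dinur, P. Harsha, G. Kindler, Polynomially low error PCPs with polyloglog $n$ queries via modular composition, Proc. STOC, 2015; arXiv:1505.06362.

[13] S. Ghoshal, R. Saket, Hardness of learning DNFs using halfspaces, Proc. STOC, 2021; arXiv:1911.06358.

[14] D.M. Kane, The correct exponent for the Gotsman–Linial conjecture, Comput. Complexity 23 (2014) 151–175.

[15] S. Khot, R. Saket, On the hardness of learning intersections of two halfspaces, J. Comput. System Sci. 77 (2011) 129–141.

[16] A.R. Klivans, R. O'Donnell, R.A. Servedio, Learning intersections and thresholds of halfspaces, J. Comput. System Sci. 68 (2004) 808–840.

[17] S. Lu, Learning intersections of two halfspaces, arXiv:2612.19653, 2026.

[18] M. Minsky, S. Papert, Perceptrons, MIT Press, Cambridge, MA, 1969.

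[19] R. O'Donnell, X. Sun, L.-Y. Tan, J. Wright, Y. Zhao, A composition theorem for parity kill number, Proc. IEEE Conference on Computational Complexity, 2014.

[20] A.A. Sherstov, The intersection of two halfspaces has high threshold degree, SIAM J. Comput. 42 (2013) 2329–2374.

[21] S. Tiegel, Improved hardness results for learning intersections of halfspaces, Proc. COLT, 2024; arXiv:2402.15995.

[22] V.N. Vapnik, A.Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, Theory Probab. Appl. 16 (1971) 264–280.
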